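# The shapes of optimal Bayesian control limits with multiple assignable causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which stopping regions can be optimal in Bayesian process control with $N$ absorbing out-of-control states. Wang and Lee (2012) proved that the control limit is convex and non-increasing, and we determine how far this description can be improved. Regions are compared in posterior odds, up to a common rescaling of the odds. With two causes, every such limit with a bounded, nonempty continuation region is approximated arbitrarily well by optimal ones. With three or more causes, this fails by an unbounded factor. The obstruction is a hidden two-dimensional structure: every optimal region is within a factor $O(\log N)$ of a region specified by one curve and two numbers per cause. Conversely, every region of that form is within a factor $O(\log N)$ of an optimal one. We also classify exactly the Boolean alarm rules that optimal charts can implement with arbitrarily large margin. They are the interval-covering rules, which exclude "stop when two of three causes are suspected."

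## 1. Introduction

Control charts use noisy samples to decide when a process should be halted. In most applications the process can fail in several ways, and these assignable causes differ both in their cost and in how quickly they show in the data. A chart must therefore weigh a faint suspicion of one cause against a strong suspicion of another.

The Bayesian approach, which goes back to Girshick and Rubin (1952) and Shiryaev (1963), bases this decision on the posterior distribution of the state. With one cause, a threshold on the posterior probability is optimal in the standard formulations (Calabrese 1995, Makis 2008). With several causes, the threshold becomes a surface, and Tagaras and Nikolaidis (2002) warned that the optimal policy might be too complicated for practical use.

Wang and Lee (2012) showed that, for $N$ absorbing causes and an infinite horizon, this surface is a convex, non-increasing conditional control limit. Related convexity theorems appear in Lovejoy (1987) and Dayanik et al. (2008). Threshold structures have also been obtained for phase-type change times (Krishnamurthy 2011), general transitions over a finite horizon (Wang and Lee 2015), and multidimensional Brownian models (Ekström and Wang 2022). These results give properties that an optimal region must have. They do not say which regions with those properties occur.

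Two other lines of work are close to ours. Kruse and Strack (2019) solve an inverse stopping problem for one-dimensional diffusions, in which a time-dependent payoff is chosen to implement a given rule. Here the payoffs are finitely many constants. Wang (2022) finds low-dimensional structure in sequential diagnosis when the observation laws are related by exponential tilting. That structure concerns the reachable beliefs, whereas ours concerns the stopping region and holds for arbitrary observation laws.

Our objective is to describe the optimal regions of the Wang–Lee model, in posterior odds and up to scale. There are three main findings.

1. For $N=2$, convexity and monotonicity are the only restrictions on the limiting shapes of bounded continuation regions (Theorem 1).
2. For every $N$, the optimal regions coincide, up to a factor $O(\log N)$, with a family governed by a single curve (Theorems 2 and 3).
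3. The alarm rules that optimal charts implement with arbitrarily large margin are exactly the interval-covering rules (Theorem 4). Hence, for $N\ge3$, explicit convex, non-increasing limits are arbitrarily far from every optimal limit (Corollary 1).

We know of no earlier converse to the control limit theorem for this model, and no earlier obstruction of this kind.

Section 2 sets up the model. Section 3 presents the structural results, and Section 4 classifies the alarm rules. Section 5 counts the linear limits needed to approximate an optimal region. Section 6 concludes, and the proofs are in the Appendix.

## 2. The Model

### 2.1. Process dynamics

We use the model of Wang and Lee (2012). State $0$ is in control, and the process moves from it to the absorbing state $i\in\{1,\dots,N\}$ at rate $\lambda_i>0$. A sample is taken every $h$ time units. Given the states, the samples are independent, with density $f_i$ in state $i$. The reference measure is arbitrary, so discrete samples are allowed. Put
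$$\lambda=\sum_i\lambda_i,\qquad q=e^{-\lambda h},\qquad p_i=(1-q)\lambda_i/\lambda .$$

A running process earns $r>0$ per unit time and costs $c_i>r$ per unit time in state $i\ge1$. Each sample costs $d\ge0$, and stopping in state $i$ costs $T_i\ge0$. We call a choice of all these parameters a *chart*. We do not order the causes by cost.

### 2.2. The optimality equations

Let $\Pi=(\pi_0,\dots,\pi_N)$ be the current belief, $\Pi'$ the belief after the next sample, and $\gamma=1-(1-q)/(\lambda h)$. The optimal reward $V$ is the limit of the iteration that starts from $V_0(\Pi)=-\Pi\mathbf T$ and sets
$$V_{m+1}(\Pi)=\max\Big\{-\Pi\mathbf T,\ rh-d-h\sum_{i\ge1}c_i\Big(\pi_i+\pi_0\gamma\frac{\lambda_i}{\lambda}\Big)+E\,V_m(\Pi')\Big\}. \tag{1}$$
Define
$$a=rh-d-\gamma h\sum_{i\ge1}\frac{c_i\lambda_i}{\lambda}+(1-q)T_0-\sum_{i\ge1}p_iT_i,\qquad b_i=(c_i-r)h+d>0 .$$
If $a\le0$, stopping is optimal at every belief, so we assume $a>0$.

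We work with the odds $x_i=\pi_i/\pi_0$, and it is convenient to allow slightly more general dynamics. An *affine problem* consists of $q\in(0,1)$, $a>0$, $b\in(0,\infty)^N$, and i.i.d. pairs $(\ell(n),\theta(n))$ of nonnegative integrable random vectors with $E\ell_i(n)\le1$. Its state and value are
$$x_i(n)=\frac{\ell_i(n)}{q}\,x_i(n-1)+\theta_i(n),\qquad W(x)=\sup_\tau E\sum_{n<\tau}q^n\big(a-b\cdot x(n)\big),$$
where $x(0)=x\in\mathbb R_+^N$ and $\tau$ ranges over bounded stopping times. By the usual contraction argument, $W$ is the unique bounded solution of
$$W(x)=\max\{0,\ a-b\cdot x+qE\,W(x(1))\}, \tag{2}$$
and value iteration converges to it uniformly. The *stopping region* is $\Gamma=\{x:W(x)=0\}$.

The following change of measure is standard in disorder problems (see Bayraktar et al. 2006).

**Lemma 1.** *Given a chart, let $Y_1,Y_2,\dots$ be i.i.d. with density $f_0$, and put $\ell_i(n)=f_i(Y_n)/f_0(Y_n)$ and $\theta_i(n)=p_i\ell_i(n)/q$. Then $V(\Pi)=-\Pi\mathbf T+\pi_0W(x)$ whenever $\pi_0>0$. For given dynamics, every $a>0$ and $b\in(0,\infty)^N$ arises from some choice of rewards and costs.*

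### 2.3. Comparing stopping regions

Let $R(n)$ be the state started from $x=0$, and let $Z_i(n)=q^{-n}\ell_i(1)\cdots\ell_i(n)$. Then $x_i(n)=x_iZ_i(n)+R_i(n)$. Define
$$G(\tau)=E\sum_{n<\tau}q^n\big(a-b\cdot R(n)\big),\quad m(\tau)=E\sum_{n<\tau}q^n,\quad D_i(\tau)=E\sum_{n<\tau}q^nZ_i(n).$$
It follows that
$$W(x)=\sup_\tau\Big\{G(\tau)-\sum_i b_ix_iD_i(\tau)\Big\}. \tag{3}$$
Since $0\le W\le a/(1-q)$, equation (2) also gives
$$\{b\cdot x\ge a/(1-q)\}\subseteq\Gamma\subseteq\{b\cdot x\ge a\}. \tag{4}$$

Call a subset of $\mathbb R_+^N$ *admissible* if it is closed, convex and upward closed, and its complement is bounded and contains the origin. By (3) and (4), every stopping region is admissible. This is the Wang–Lee structure written in odds: a convex, upward closed set corresponds to a convex set of beliefs containing the face $\pi_0=0$.

For admissible regions, define
$$\operatorname{dist}(\Gamma,\Gamma')=\inf\{K\ge1:\ K\delta\,\Gamma\subseteq\Gamma'\subseteq\delta\,\Gamma\ \text{ for some }\delta>0\}.$$
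This quantity is symmetric and submultiplicative. It bounds the ratio between the two control limits along every ray, after one common rescaling of the odds.

## 3. Structure of the Optimal Stopping Region

### 3.1. Two assignable causes

Our examples come from one construction. Call an affine problem *elementary* if

- $\ell(n)=(\ell_1,\dots,\ell_{N-1},0)$ is constant, with each $\ell_i\in[0,1)$; and
- $\theta(n)=(0,\dots,0,\xi(n))$, where $\xi(n)$ takes finitely many values.

Each sample then erases the old suspicion of cause $N$ and replaces it by a fresh one. Call a chart *finite* if its samples take finitely many values, each with positive probability in every state.

**Lemma 2.** *Let $\Gamma^0$ be the stopping region of an elementary problem, and let $\varepsilon>0$. For every sufficiently small $\delta>0$, there is a finite chart with the same $q$ whose stopping region satisfies $(1+\varepsilon)\delta\,\Gamma^0\subseteq\Gamma\subseteq(1+\varepsilon)^{-1}\delta\,\Gamma^0$.*

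For any affine problem, define
$$\Omega(s)=\sup_\tau\{G(\tau)-s\,m(\tau)\},\qquad s\ge0 .$$
This convex, non-increasing function is $W(0)$ with $a$ lowered by $s$. For a chart, it is the optimal gain over immediate stopping from an in-control start, when $T_1,\dots,T_N$ are each raised by $s/(1-q)$. The next lemma shows that the law of $\xi$ controls this curve.

**Lemma 3.** *Let $\Phi:[0,\infty)\to\mathbb R$ be a maximum of finitely many affine functions with slopes in $[-1,0)$. Suppose that $\Phi(0)>0$ and that its final slope is $-\zeta$. For every $q\in(0,1)$ with $q\ge1-\zeta$, there is a law for $\xi$ such that each elementary problem with this law, this $q$, $a=\Phi(0)$ and $b_N=1$ satisfies the following.*

1. *For $s,w\ge0$, we have $\Omega(s)\le w$ if and only if $s\ge\Phi(w)$.*
2. *If $N=2$ and $\ell_1=q$, then $\Gamma=\{x:b_1x_1\ge\Phi(x_2)\}$.*

These lemmas lead to a converse of the control limit theorem.

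**Theorem 1 (Every shape occurs with two causes).** *Let $\Gamma^*\subset\mathbb R_+^2$ be admissible, and let $\varepsilon>0$. For every sufficiently small $\delta>0$, there is a finite chart with two causes whose stopping region satisfies*
$$(1+\varepsilon)\delta\,\Gamma^*\subseteq\Gamma\subseteq(1+\varepsilon)^{-1}\delta\,\Gamma^* .$$

**Remark 1.** Consider any property of regions that is preserved under rescaling and under limits in $\operatorname{dist}$. If it holds for all two-cause charts, then it holds for all admissible regions. In this sense Theorem 2 of Wang and Lee (2012) cannot be strengthened for $N=2$. Our construction uses large out-of-control costs, and we do not claim that $\delta$ can be taken equal to $1$.

**Remark 2.** For an example, let $0<\varepsilon<1$, $a=1$, $b=(\varepsilon,1)$, $q=\ell_1=1-\varepsilon^2$ and $\xi\equiv1/(1+\varepsilon)$. The stopping region is
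$$\{x:\ x_1+\varepsilon x_2\ge1,\ \ \varepsilon x_1+x_2\ge1\},$$
which is nearly L-shaped when $\varepsilon$ is small. If only cause 1 is suspected, one more period is still profitable. If only cause 2 is suspected, a one-period loss is justified by the long run that may follow. If both are suspected, neither plan pays.

### 3.2. Any number of assignable causes

Call a region *planar* if it has the form
$$\Big\{x\in\mathbb R_+^N:\ \sum_iu_ix_i\min(t,t_i)\ge g(t)\ \text{ for all }t>0\Big\}, \tag{5}$$
where $u_i,t_i>0$, the function $g\ge0$ is not identically zero, and $g(t)/\min(t,1)$ is bounded. Planar regions are admissible. Whatever the dimension, they are described by one function of one variable and two numbers per cause.

The *resolution time* of cause $i$ is
$$t_i=\big(1-\sqrt q\,E\sqrt{\ell_i(1)}\big)^{-1}\in[1,\infty).$$
For a chart, $E\sqrt{\ell_i(1)}$ is the Hellinger affinity $\int\sqrt{f_0f_i}$. For example, a normal mean shift of $\Delta_i$ standard deviations gives $1/t_i=1-\exp(-\lambda h/2-\Delta_i^2/8)$.

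Label the causes so that $t_1\ge\dots\ge t_N$. For $k=0,\dots,N$, put
$$A_k(x)=\sum_{i\le k}b_ix_i,\qquad B_k(x)=\sum_{i>k}b_it_ix_i .$$
Finally, let $\kappa_N=4+\ln(4N)$.

**Theorem 2 (Planar structure).** *For every chart, and more generally every affine problem, the region*
$$P=\{x:\ \Omega(A_k(x))\le B_k(x)\ \text{ for }k=0,\dots,N\}$$
*is planar, with $u_i=b_i$ and $g(t)=\inf_{s\ge0}\{st+\Omega(s)\}$. Moreover,*
$$80\,P\subseteq\Gamma\subseteq\kappa_N^{-1}P .$$

**Remark 3.** A slowly resolved cause acts as a running cost, which $A_k$ records. A quickly resolved cause acts as a lump cost, which $B_k$ records. Up to the stated factors, one stops when all $N+1$ points $(A_k,B_k)$ lie on or above the graph of $\Omega$. The similarities among $f_1,\dots,f_N$ affect $P$ only through this curve.

At this level of accuracy, there is no further restriction.

**Theorem 3 (Converse).** *For every planar region $P\subset\mathbb R_+^N$, there is a finite chart with $N$ causes whose stopping region satisfies $\operatorname{dist}(P,\Gamma)<81\kappa_N$.*

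## 4. Attainable Alarm Rules

We now show that planarity is a real restriction when $N\ge3$. An *alarm rule* is a family $\mathcal A$ of subsets of $\{1,\dots,N\}$ that is closed under taking supersets, contains the full set, and omits the empty set. It lists the combinations of suspected causes that should trigger an alarm.

For $z\in(0,\infty)^N$, let $z_S$ agree with $z$ on $S$ and vanish elsewhere. A region $\Gamma$ *implements $\mathcal A$ with margin $K\ge1$* if, for some $z$,
$$z_S\in\Gamma\quad\text{for all }S\in\mathcal A,\qquad Kz_S\notin\Gamma\quad\text{for all }S\notin\mathcal A .$$
The decision then follows $\mathcal A$ whenever each $x_i$ is either zero or in $[z_i,Kz_i]$. The levels $z_i$ may differ between causes.

Convexity and monotonicity exclude no rule. Indeed, the admissible region
$$\Gamma_\varepsilon(\mathcal A)=\Big\{x:\ \sum_{i\notin S}x_i+\varepsilon\sum_{i=1}^Nx_i\ge1\ \text{ for all }S\notin\mathcal A\Big\}$$
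implements $\mathcal A$ with $z=(1,\dots,1)$ and margin $1/(2N\varepsilon)$, for $0<\varepsilon\le1/(2N)$.

Call $\mathcal A$ an *interval rule* if there are $L\ge1$ and possibly empty sets of consecutive integers $I_1,\dots,I_N\subseteq\{1,\dots,L\}$ such that
$$S\in\mathcal A\iff\bigcup_{i\in S}I_i=\{1,\dots,L\}.$$
These are the covering rules whose matrices have the consecutive-ones property of Fulkerson and Gross (1965).

**Theorem 4 (Classification of alarm rules).** *For an alarm rule $\mathcal A$ on $N$ causes, the following are equivalent.*

1. *For every $K\ge1$, the stopping region of some finite chart implements $\mathcal A$ with margin $K$.*
2. *The stopping region of some chart implements $\mathcal A$ with margin $80N\kappa_N$.*
3. *$\mathcal A$ is an interval rule.*

The rules "at least one cause" and "all causes" are interval rules. The rule "at least two of causes 1, 2 and 3" is not. If it were, the complements of $I_1,I_2,I_3$ would be nonempty and pairwise disjoint. Each would contain $1$ or $L$, which is impossible.

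**Corollary 1 (Failure of the converse for three or more causes).** *Let $\mathcal A$ be an alarm rule that is not an interval rule. Such a rule exists for every $N\ge3$. For $0<\varepsilon\le1/(2N)$,*
$$\frac{1}{160N^2\kappa_N\,\varepsilon}\ \le\ \inf_\Gamma\ \operatorname{dist}(\Gamma_\varepsilon(\mathcal A),\Gamma)\ \le\ 1+\frac1\varepsilon ,$$
*where $\Gamma$ ranges over the stopping regions of all charts with $N$ causes.*

For $N=3$, consider the three inequalities
$$x_i+x_j+\varepsilon(x_1+x_2+x_3)\ge1,\qquad 1\le i<j\le3 .$$
They define a convex, non-increasing control limit at distance at least $10^{-4}/\varepsilon$ from every optimal one. This holds for all costs, rates, sampling intervals and observation laws.

## 5. Approximation by Linear Control Limits

The planar structure also bounds the number of linear inequalities needed to approximate a stopping region. We do not count the constraints $x\ge0$.

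**Proposition 1.**

1. *The stopping region of every chart is within distance $160\kappa_N$ of an admissible polyhedron with at most $1+\log_2\frac1{1-q}$ inequalities.*
2. *For every $K\ge1$, there are finite two-cause charts, with $q$ arbitrarily close to $1$, for which every admissible polyhedron within distance $K$ of the stopping region has at least $1+\frac{\ln(1/(1-q))}{2\ln(12K)}$ inequalities.*

Since $1-q\sim\lambda h$ as $\lambda h\to0$, the count in part 1 is $O(\log(1/\lambda h))$. The number of causes affects the accuracy but not the count. Part 2 shows that this logarithmic growth is necessary at any fixed accuracy, even with two causes.

## 6. Conclusions

We have asked how completely the conditional control limit theorem describes optimal charts. With two causes, it is complete up to rescaling and approximation. With three or more, it misses a strong constraint: up to a factor $O(\log N)$, one curve governs the whole stopping region. As a result, only interval rules can be implemented with arbitrarily large margin.

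These results concern regions in the full belief space. They do not bound the reward lost by using an approximating region, and computing $\Omega$ may itself be difficult. It remains to determine the scales at which a given shape can occur, the exact closure of the optimal shapes for $N\ge3$, and the alarm rules that become available when out-of-control states can lead to one another.

## Appendix. Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Put $\tilde V_m(\Pi)=V_m(\Pi)+\Pi\mathbf T$. Since
$$\Pi\mathbf T-E[\Pi'\mathbf T]=\pi_0\Big((1-q)T_0-\sum_{i\ge1}p_iT_i\Big),$$
equation (1) becomes
$$\tilde V_0=0,\qquad \tilde V_{m+1}(\Pi)=\max\Big\{0,\ a\pi_0-\sum_{i\ge1}b_i\pi_i+E\tilde V_m(\Pi')\Big\}.$$
By induction, $\tilde V_m$ vanishes on the face $\pi_0=0$, and vanishes everywhere if $a\le0$. Samples with $f_0(y)=0$ therefore contribute nothing.

For any other sample, the new odds are $f_i(y)(x_i+p_i)/(qf_0(y))$. Also, $\pi_0'$ times the predictive density of $y$ equals $\pi_0qf_0(y)$. Hence $\tilde V_m/\pi_0$ is the $m$th iterate of (2) from zero. Letting $m\to\infty$ proves the first claim.

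For the second claim, take $d=0$, $r=a/h$ and $c_i=r+b_i/h$. Set $T_i=0$ for $i\ge1$, and $T_0=\gamma h\sum_ic_i\lambda_i/(\lambda(1-q))$. ∎

### B. Proof of Lemma 2

Let $\xi$ take the values $\xi_1,\dots,\xi_M$ with probabilities $\nu_1,\dots,\nu_M>0$. Using Lemma 1, construct a chart with the same $a$ and $q$, with cost vector $b/\delta$, and with
$$p_i=\delta^2\quad(i<N),\qquad p_N=1-q-(N-1)\delta^2 .$$
Its samples take values in $\{0,1,\dots,M\}$. For $y\ge1$, set
$$f_0(y)=(1-\delta)\nu_y,\qquad f_i(y)=(\ell_i+\delta)f_0(y)\quad(i<N),\qquad f_N(y)=\frac{\delta q(\xi_y+\delta)}{p_N}f_0(y).$$
Each law puts its remaining mass on $y=0$. For small $\delta$, all these probabilities are positive.

In the scaled odds $z=x/\delta$, a sample $y\ge1$ produces
$$z_i'=\frac{(\ell_i+\delta)(z_i+\delta)}q\quad(i<N),\qquad z_N'=(\xi_y+\delta)\Big(1+\frac{\delta z_N}{p_N}\Big).$$
As $\delta\to0$, these maps converge uniformly on compact sets to those of the elementary problem.

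Let $W^\delta(z)$ be the value in scaled odds, and let $C^\delta(z)$ be the second term of the maximum in (2). Use the superscript $0$ for the elementary problem. All the functions $W^\delta$, including $W^0$, take values in $[0,a/(1-q)]$ and vanish outside the compact set $X=\{z\ge0:b\cdot z\le a/(1-q)\}$.

The function $W^0$ is a uniform limit of continuous iterates and has compact support, so it is uniformly continuous. Since $f_0(0)=\delta$,
$$\|W^\delta-W^0\|_\infty\le\sup_X|C^\delta-C^0|\le q\|W^\delta-W^0\|_\infty+o(1).$$
Thus $\sup_X|C^\delta-C^0|\le\varepsilon a$ for all small $\delta$.

The values are non-increasing and the updates are non-decreasing. Hence, for the chart and for the elementary problem,
$$C((1+\varepsilon)z)\le C(z)-\varepsilon\,b\cdot z .$$
If $z\in X$ lies in either of the two stopping regions, then $b\cdot z\ge a$ by (4), and so $(1+\varepsilon)z$ lies in the other. Points outside $X$ lie in both regions. Returning to $x=\delta z$ proves the lemma. ∎

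### C. Proof of Lemma 3

Write
$$\Phi(w)=a-w+\sum_y\omega_y(w-\xi_y)^+,$$
where $\xi_y\ge0$, $\omega_y>0$ and $\sum_y\omega_y=1-\zeta$. If $q>1-\zeta$, add one more term, with its kink to the right of the zero of $\Phi$, so that $\sum_y\omega_y=q$. This does not change the condition $s\ge\Phi(w)$ for $s,w\ge0$. The formula extends $\Phi$ to a decreasing bijection of $\mathbb R$.

Let $\xi=\xi_y$ with probability $\omega_y/q$. For $s\ge0$, consider the equation
$$U(z)=\max\Big\{0,\ a-s-z+\sum_y\omega_yU(\xi_y)\Big\},\qquad z\ge0 .$$
Substitution shows that its unique bounded solution is $U(z)=(\Phi^{-1}(s)-z)^+$.

Started from $x=0$, the first $N-1$ coordinates remain zero. Therefore $\Omega(s)=U(0)=(\Phi^{-1}(s))^+$, which gives part 1. In part 2 the first coordinate remains constant, so $W(x)=(\Phi^{-1}(b_1x_1)-x_2)^+$. ∎

### D. Proof of Theorem 1

Choose $\varepsilon'>0$ with $(1+\varepsilon')^2=1+\varepsilon$. Let $X$ be the closure of $\mathbb R_+^2\setminus\Gamma^*$. The compact set $X/(1+\varepsilon')$ is disjoint from $\Gamma^*$. Indeed, if $x/(1+\varepsilon')\in\Gamma^*$, then every nonnegative point near $x$ dominates $x/(1+\varepsilon')$, so $x\notin X$.

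Each point of $X/(1+\varepsilon')$ strictly violates some inequality $v\cdot x\ge1$ that is valid on $\Gamma^*$. Both coordinates of $v$ are positive, because $\Gamma^*$ is upward closed and meets both axes. By compactness, finitely many such inequalities define a region $Q$ with
$$\Gamma^*\subseteq Q\subseteq(1+\varepsilon')^{-1}\Gamma^* .$$

Solving these inequalities for $x_1$ gives $Q=\{x:x_1\ge B(x_2)\}$. Here $B$ is a maximum of finitely many affine functions with negative slopes, and $B(0)>0$. Choose $b_1>0$ so small that $\Phi=b_1B$ has slopes at least $-1$. By Lemma 3, $Q$ is the stopping region of an elementary problem. Lemma 2, applied with $\varepsilon'$, completes the proof. ∎

### E. Proof of Theorem 2

We first identify $P$ and establish two estimates. We then prove the two inclusions. Step 3 is a sequential form of the classical Hellinger bounds for testing (Le Cam 1973). The geometric selection in Step 5 is modeled on the discretization of concave functions in interpolation theory (Brudnyi and Krugljak 1991).

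**Step 1: $P$ is planar.** For $\alpha,\beta\ge0$, the ordering of the $t_i$ gives
$$\min_k\{\alpha A_k+\beta B_k\}=\sum_ib_ix_i\min(\alpha,\beta t_i). \tag{6}$$
Put $F_x(t)=\sum_ib_ix_i\min(t,t_i)$. The following statements are equivalent:

- (a) $x\in P$;
- (b) $F_x(t)\ge g(t)$ for all $t>0$;
- (c) $F_x(m(\tau))\ge G(\tau)$ for all $\tau$.

Indeed, (a) gives $g(t)\le A_kt+\Omega(A_k)\le A_kt+B_k$ for all $k$, which is (b) by (6). Next, (b) implies (c) because $G(\tau)\le g(m(\tau))$ for $\tau\not\equiv0$. Finally, (c) gives $G(\tau)-A_km(\tau)\le B_k$ for all $\tau$ and $k$, which is (a).

The function $g$ is nonnegative and non-decreasing, and $g(t)/t$ is non-increasing. Since $\Omega(a)=0$, we have $g(t)\le\min\{at,\Omega(0)\}$. Since $\Omega(s)\ge a-s$, we have $g(1)\ge a$. Thus $P$ is planar.

**Step 2: A restart inequality.** For bounded stopping times $\rho\le\tau$ and $s\ge0$, we claim that
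$$G(\tau)-G(\rho)\le s\,[m(\tau)-m(\rho)]+\Omega(s)\,E[q^\rho;\rho<\tau]. \tag{7}$$
Condition on the first $n$ samples, on the event $\{\rho=n<\tau\}$. Then $\tau-n$ is a stopping time for the remaining samples, and $R(n+j)$ dominates the state restarted from zero at time $n$. Hence the conditional expectation of
$$\sum_{j<\tau-n}q^{n+j}\big(a-s-b\cdot R(n+j)\big)$$
is at most $q^n\Omega(s)$. Taking expectations and summing over $n$ gives (7).

**Step 3: Likelihood estimates.** Let $\sigma_i=\inf\{n:Z_i(n)\le1/4\}$. For bounded $\tau$ and $H\ge1$, we claim that
$$m(\tau\wedge\sigma_i)\le4D_i(\tau),\qquad E[q^{\sigma_i};\sigma_i\le\tau]\le16D_i(\tau)/t_i, \tag{8}$$
$$\sum_{n\ge0}E[q^nZ_i(n);Z_i(n)<H]\le\big(2+\tfrac12\ln H\big)t_i . \tag{9}$$
The first bound in (8) holds because $Z_i(n)>1/4$ before $\sigma_i$.

The process $q^nZ_i(n)$ is a nonnegative supermartingale starting at $1$. The process $U_n=q^n\sqrt{Z_i(n)}$ satisfies $E[U_{n+1}\mid\mathcal F_n]=(1-1/t_i)U_n$, where $\mathcal F_n$ is generated by the first $n$ samples. Put $\rho=\tau\wedge\sigma_i$. Before $\rho$ we have $\sqrt{Z_i}\le2Z_i$, so
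$$1-EU_\rho=\frac1{t_i}E\sum_{n<\rho}U_n\le\frac{2D_i(\tau)}{t_i}.$$
Expanding the square below and using optional stopping,
$$\tfrac14E[q^{\sigma_i};\sigma_i\le\tau]\le E\Big[q^\rho\big(1-\sqrt{Z_i(\rho)}\big)^2\Big]\le2-2EU_\rho\le\frac{4D_i(\tau)}{t_i}.$$
This proves (8).

The $n$th term of (9) is at most $1$. It is also at most $\sqrt H\,EU_n=\sqrt H(1-1/t_i)^n$. Use the first bound for $n<\lceil\frac12t_i\ln H\rceil$ and the second thereafter. The sum is at most $\frac12t_i\ln H+1+t_i$, which proves (9).

**Step 4: $\Gamma\subseteq\kappa_N^{-1}P$.** Suppose that $\kappa_Nx\notin P$. For some $k$, the numbers $s=\kappa_NA_k(x)$ and $w=\Omega(s)$ then satisfy $w>\kappa_NB_k(x)$. Let $\sigma$ be the first $n$ at which
$$\sum_{i\le k}b_ix_iZ_i(n)>4A_k,\qquad\text{or}\qquad Z_i(n)\ge4N\ \text{ for some }i>k .$$
For bounded $\tau$, put $\rho=\tau\wedge\sigma$. Optional stopping gives $E[q^\rho Z_i(\rho)]\le1$. By Markov's inequality,
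$$E[q^\rho;\rho<\tau]\le\frac14+\frac N{4N}=\frac12 .$$
Therefore (7) gives
$$G(\rho)-sm(\rho)\ge G(\tau)-sm(\tau)-w/2 .$$

By the definition of $\sigma$, and by (9) with $H=4N$,
$$\sum_ib_ix_iD_i(\rho)\le4A_km(\rho)+\tfrac12\kappa_NB_k\le sm(\rho)+\tfrac12\kappa_NB_k .$$
Insert $\rho$ in (3) and take the supremum over $\tau$. This gives $W(x)\ge(w-\kappa_NB_k)/2>0$, so $x\notin\Gamma$.

**Step 5: $80P\subseteq\Gamma$.** Let $x\in P$. Apply (7) with $s=A_k$, and minimize over $k$ using (6). For all bounded $\rho\le\rho'$, we obtain
$$G(\rho')-G(\rho)\le\sum_ib_ix_i\min\big\{m(\rho'),\ t_iE[q^\rho;\rho<\rho']\big\}. \tag{10}$$

Fix a bounded $\tau\not\equiv0$, and write $D_i=D_i(\tau)>0$. Starting from $J_1=\{1,\dots,N\}$, repeat the following while $J_j$ is nonempty:

- Let $\mu_j=\min_{i\in J_j}D_i/t_i$.
- Among the $i\in J_j$ with $D_i/t_i\le2\mu_j$, let $k_j$ minimize $D_i$.
- Let $J_{j+1}=\{i\in J_j:D_i<D_{k_j}/2\}$.

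The procedure ends after some number $e\le N$ of rounds. Every $i\in J_j$ with $D_i/t_i\le2\mu_j$ is removed in round $j$. Hence
$$D_{k_{j+1}}<D_{k_j}/2,\qquad \mu_{j+1}>2\mu_j\qquad(1\le j<e). \tag{11}$$

Define $\rho_0=\tau$, then $\rho_j=\rho_{j-1}\wedge\sigma_{k_j}$ for $1\le j\le e$, and finally $\rho_{e+1}=0$. Summing (10) over consecutive pairs gives
$$G(\tau)\le\sum_ib_ix_i\sum_{j=0}^{e}\min\big\{m(\rho_j),\ t_iE[q^{\rho_{j+1}};\rho_{j+1}<\rho_j]\big\}.$$

Fix $i$, and let $j^*$ be the round in which it is removed. Then $D_{k_{j^*}}\le2D_i$ and $\mu_{j^*}\le D_i/t_i$.

For $j\ge j^*$, use the first entry of the minimum. By (8) and (11), these terms total at most
$$4\sum_{j=j^*}^{e}D_{k_j}\le8D_{k_{j^*}}\le16D_i .$$
For $j<j^*$, use the second entry. On $\{\rho_{j+1}<\rho_j\}$ we have $\rho_{j+1}=\sigma_{k_{j+1}}<\tau$. By (8) and (11), these terms total at most
$$16t_i\sum_{j=1}^{j^*}\frac{D_{k_j}}{t_{k_j}}\le32t_i\sum_{j=1}^{j^*}\mu_j\le64t_i\mu_{j^*}\le64D_i .$$

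Thus $G(\tau)\le80\sum_ib_ix_iD_i(\tau)$ for every $\tau$. By (3), $80x\in\Gamma$. ∎

### F. Proof of Theorem 3

Let $P$ be given by (5). Relabel the causes, rescale $t$, and multiply the inequalities by a constant, so that $t_1\ge\dots\ge t_N=1$ and $u_N=1$. Set $b=u$, and define $F_x$, $A_k$ and $B_k$ as above.

The constraint at $t<1$ is equivalent to $F_x(1)\ge g(t)/t$. The constraint at $t>t_1$ is equivalent to $F_x(t_1)\ge g(t)$. We may therefore restrict $t$ to $[1,t_1]$, with bounded right-hand sides.

Fix $\varepsilon>0$, and round each such $t$ down to a power $t'$ of $1+\varepsilon$. Then $F_x(t')\le F_x(t)\le(1+\varepsilon)F_x(t')$. For each rounded value $t_j'$, let $g_j$ be the supremum of the corresponding right-hand sides. The finite system $P'=\{x:F_x(t'_j)\ge g_j\text{ for all }j\}$ satisfies
$$P'\subseteq P\subseteq(1+\varepsilon)^{-1}P' .$$

Put $\Phi(w)=\max_j(g_j-w)/t'_j$. By (6),
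$$P'=\{x:A_k(x)\ge\Phi(B_k(x))\text{ for all }k\}.$$
Apply Lemma 3 to $\Phi$, taking $q$ close enough to $1$ that $q>(1-1/t_1)^2$. Set $\ell_i=(1-1/t_i)^2/q\in[0,1)$.

The resulting elementary problem has resolution times $t_1,\dots,t_N$. By part 1 of Lemma 3, the planar region assigned to it by Theorem 2 is $P'$. Its stopping region is therefore within distance $80\kappa_N$ of $P'$. Lemma 2 now gives a finite chart with $\operatorname{dist}(P,\Gamma)\le80\kappa_N(1+\varepsilon)^3$. This is less than $81\kappa_N$ for small $\varepsilon$. ∎

### G. Proof of Theorem 4

We use the following transfer property. If $\Gamma$ implements $\mathcal A$ with margin $K$ and $\operatorname{dist}(\Gamma,\Gamma')<K'\le K$, then $\Gamma'$ implements $\mathcal A$ with margin $K/K'$. To see this, choose $\delta$ with $K'\delta\Gamma\subseteq\Gamma'\subseteq\delta\Gamma$, and use the levels $K'\delta z$.

Statement 1 clearly implies statement 2.

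Assume statement 2, with levels $z$, and take $P$ and $g$ from Theorem 2. Define
$$I_i=\{t>0:\ N\kappa_Nb_iz_i\min(t,t_i)\ge g(t)\}.$$
This is the intersection of a sublevel set of $g(t)/t$ with a sublevel set of $g(t)$. Both functions are monotone, so $I_i$ is an interval.

If $S\in\mathcal A$, then $z_S\in\Gamma$, and so $\kappa_Nz_S\in P$. For each $t$, one of the at most $N$ terms of $F_{\kappa_Nz_S}(t)$ indexed by $S$ is then at least $g(t)/N$. Thus the intervals indexed by $S$ cover $(0,\infty)$.

Conversely, if they cover $(0,\infty)$, then $N\kappa_Nz_S\in P$. Hence $80N\kappa_Nz_S\in\Gamma$, which forces $S\in\mathcal A$.

For each $S\notin\mathcal A$, select one point that its intervals do not cover. Restricting all the intervals to these finitely many points, taken in increasing order, proves statement 3.

Now assume statement 3. Write $I_i=\{\alpha_i,\dots,\beta_i\}$, with $(\alpha_i,\beta_i)=(1,0)$ for an empty interval. For $\Lambda\ge2N$, define a planar region by
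$$u_i=\Lambda^{-\alpha_i},\qquad t_i=\Lambda^{\alpha_i+\beta_i},\qquad g(\Lambda^{2j})=\Lambda^j\quad(j=1,\dots,L),$$
with $g=0$ elsewhere. Its constraints are
$$\sum_ix_i\min\{\Lambda^{j-\alpha_i},\Lambda^{\beta_i-j}\}\ge1,\qquad j=1,\dots,L .$$
The coefficient of $x_i$ is at least $1$ if $j\in I_i$, and at most $1/\Lambda$ otherwise. So this region implements $\mathcal A$ with $z=(1,\dots,1)$ and margin $\Lambda/(2N)$.

For large $\Lambda$, Theorem 3 and the transfer property give a finite chart with margin $\Lambda/(162N\kappa_N)$. Since $\Lambda$ is arbitrary, statement 1 follows. ∎

### H. Proof of Corollary 1

The region $\Gamma_\varepsilon(\mathcal A)$ implements $\mathcal A$ with margin $1/(2N\varepsilon)$. Suppose that the stopping region of some chart were closer than the stated lower bound. By the transfer property, it would implement $\mathcal A$ with margin $80N\kappa_N$, contradicting Theorem 4.

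For the upper bound, note that
$$\Big\{\sum_ix_i\ge\frac1\varepsilon\Big\}\subseteq\Gamma_\varepsilon(\mathcal A)\subseteq\Big\{\sum_ix_i\ge\frac1{1+\varepsilon}\Big\}.$$
In a chart with $f_1=\dots=f_N$ and $b_1=\dots=b_N$, the value $W$ depends only on $\sum_ix_i$. Its stopping region is therefore a multiple of $\{\sum_ix_i\ge1\}$. ∎

### I. Proof of Proposition 1

For part 1, let $Q$ be defined by $F_x(2^j)\ge g(2^j)$ for the integers $0\le j\le\log_2\frac1{1-q}$. Then $P\subseteq Q$.

Every $\tau\not\equiv0$ has $1\le m(\tau)\le1/(1-q)$, so $2^j\le m(\tau)<2^{j+1}$ for one of these $j$. For $x\in Q$,
$$G(\tau)\le g(m(\tau))\le2g(2^j)\le2F_x(2^j)\le F_{2x}(m(\tau)).$$
By Step 1 of Appendix E, $2Q\subseteq P$. Theorem 2 now gives $\operatorname{dist}(Q,\Gamma)\le160\kappa_N$.

For part 2, put $\Lambda=12K$, fix $n\ge2$, and let
$$\Gamma^*=\{x:\ \Lambda^jx_1+\Lambda^{-j}x_2\ge1\ \text{ for }j=0,\dots,n-1\}.$$
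Apply Lemma 3 with $b_1=1$ and $\Phi(w)=\max_j(\Lambda^{-j}-\Lambda^{-2j}w)$. It realizes $\Gamma^*$ by an elementary problem with $1-q=\Lambda^{-2(n-1)}$. Lemma 2 gives a finite chart with this $q$ whose stopping region is at distance less than $2$ from $\Gamma^*$.

Any admissible polyhedron $Q$ within distance $K$ of that stopping region can be rescaled so that
$$(\Lambda/6)\,\Gamma^*\subseteq Q\subseteq\Gamma^* .$$
The $n$ points $z^j=(\Lambda^{-j},\Lambda^j)/3$ lie outside $\Gamma^*$, and hence outside $Q$.

For $j<k$, the midpoint of $z^j$ and $z^k$ dominates $(\Lambda^{-j},\Lambda^k)/6$. This point lies in $(\Lambda/6)\Gamma^*$, because $\Lambda^{i-j}+\Lambda^{k-i}\ge\Lambda$ for every integer $i$. The midpoint is therefore in $Q$, so no inequality of $Q$ excludes two of the points. Thus $Q$ has at least
$$n=1+\frac{\ln(1/(1-q))}{2\ln\Lambda}$$
inequalities. ∎

## References

Bayraktar, E., S. Dayanik, I. Karatzas. 2006. Adaptive Poisson disorder problem. *Ann. Appl. Probab.* 16 1190–1261.

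Brudnyi, Yu. A., N. Ya. Krugljak. 1991. *Interpolation Functors and Interpolation Spaces*, Vol. I. North-Holland.

Calabrese, J. M. 1995. Bayesian process control for attributes. *Management Sci.* 41 637–645.

Dayanik, S., C. Goulding, H. V. Poor. 2008. Bayesian sequential change diagnosis. *Math. Oper. Res.* 33 475–496.

Ekström, E., Y. Wang. 2022. Multi-dimensional sequential testing and detection. *Stochastics* 94. arXiv:2009.02226.

Fulkerson, D. R., O. A. Gross. 1965. Incidence matrices and interval graphs. *Pacific J. Math.* 15 835–855.

Girshick, M. A., H. Rubin. 1952. A Bayes approach to a quality control model. *Ann. Math. Statist.* 23 114–125.

Krishnamurthy, V. 2011. Bayesian sequential detection with phase-distributed change time and nonlinear penalty. *IEEE Trans. Inform. Theory* 57. arXiv:1011.5298.

Kruse, T., P. Strack. 2019. An inverse optimal stopping problem for diffusion processes. *Math. Oper. Res.* 44 423–439.

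Le Cam, L. 1973. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1 38–53.

Lovejoy, W. S. 1987. On the convexity of policy regions in partially observed systems. *Oper. Res.* 35 619–621.

Makis, V. 2008. Multivariate Bayesian control chart. *Oper. Res.* 56 487–496.

Shiryaev, A. N. 1963. On optimum methods in quickest detection problems. *Theory Probab. Appl.* 8 22–46.

Tagaras, G., Y. Nikolaidis. 2002. Comparing the effectiveness of various Bayesian $\bar X$ control charts. *Oper. Res.* 50 878–888.

Wang, J. 2022. Optimal sequential multiclass diagnosis. *Oper. Res.* 70. arXiv:1506.08915.

Wang, J., C.-G. Lee. 2012. The Bayesian process control with multiple assignable causes. arXiv:1212.2523.

Wang, J., C.-G. Lee. 2015. Multistate Bayesian control chart over a finite horizon. *Oper. Res.* 63 949–964.
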